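# Estimating Ellipsoids with One Hidden Layer of Arbitrary Units

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cheang and Barron estimate convex combinations of signed indicators of ellipsoids in $\mathbb R^d$ with two hidden layer nets, at a rate whose exponent does not depend on $d$. We ask how well a single layer can do if its units may be any functions bounded by one. The width is unlimited, the outer weights have absolute sum at most $B$, and the units have $L_2$ covering numbers $O(\epsilon^{-2v})$, as a class of VC dimension $v$ does. Put $D=d(d+3)/2$. For fixed $d\ge6$, $2d+2<v<D$, and a design density bounded below on a ball, the best choice of units gives worst-case squared error of exact order $B^{-2v/(D-v)}$. In the same setting, the best risk bound valid for all sample sizes $N$, for least squares with an $l_1$ penalty of level $\sqrt{\ln N/N}$, has order $(\ln N/N)^{v/(D+v)}$. On the Boolean cube, with $v=d^\beta$, $0<\beta<2$, and $B=d^\gamma$, we find the limit as $d\to\infty$ of the best mean squared error for a Gaussian random ellipsoid, except at a discrete set of values of $\gamma$. The limit is positive.

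## I. Introduction

A *dictionary* $\mathcal U$ is a set of measurable functions $u:\mathbb R^d\to[-1,1]$, called units. The single hidden layer nets over $\mathcal U$ with outer weights bounded by $B$ form the class

$$\mathcal F_B=\Big\{\sum_{i=1}^Tc_iu_i:\ T<\infty,\ u_i\in\mathcal U,\ \sum_{i=1}^T|c_i|\le B\Big\}.\tag{1}$$

The data $(X_i,Y_i)_{i=1}^N$ are independent and identically distributed, with $|Y_i|\le B_o$ and regression function $f^*$. Norms and inner products are those of $L_2(P_X)$ unless marked otherwise. We write

$$\Delta(f,B)=\inf_{g\in\mathcal F_B}\|f-g\|^2 .$$

We say that $\mathcal U$ has *dimension* $v$, with constant $A\ge2$, if its covering numbers satisfy

$$\mathcal N(\epsilon,\mathcal U,L_2(P_X))\le(A/\epsilon)^{2v},\qquad 0<\epsilon\le1.\tag{2}$$

The dimension is *uniform* if (2) holds with every probability measure in place of $P_X$. By Haussler's packing theorem [16], a dictionary of VC dimension or pseudo-dimension $v$ has uniform dimension $v$, with an absolute constant $A$.

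Let $\mathcal H$ be the closed convex hull of the signed indicators of ellipsoids. For targets in $\mathcal H$, Cheang and Barron [1] give the risk bound $Kd^{3/2}(\ln N/N)^{1/4}$, using two hidden layers of step units. They suggest that one layer may not suffice. Our question is whether their result could be improved by replacing the second-layer units with some simpler family. An ellipsoid has $D=d(d+3)/2$ parameters, but counting parameters does not answer the question, because a wide net can spread them over many units.

Lower bounds for one layer of *ridge functions* are well developed. Eldan and Shamir [2] and Daniely [4] separated one hidden layer from two, Safran and Shamir [3] treated ellipsoids, and Parkinson *et al.* [5] treated norm-bounded nets of unlimited width. Recent work covers Gaussian and product designs [6], [7]. Each of these results exhibits a fixed hard target, which a general dictionary could simply contain. Several of them allow unbounded outer weights. Theorem 1 shows that in our generality a bound on the weights is needed.

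For general units, Barron [8] and Malach and Shalev-Shwartz [9] give second-moment bounds against a fixed set of features, and these weaken as the number of features grows. Kůrková and Sanguineti [10] allow large dictionaries, but their targets are random functions on a finite set. To our knowledge, no earlier result gives the trade-off between dimension, outer weights and error for ellipsoids, or identifies $D$ as the critical dimension.

Our proofs use high moments of the correlation between a unit and a random ellipsoid, and they borrow several ideas. Lemma 3 uses the $TT^*$ method of Tomas [11]. The exponent $2d+2$ in Lemma 2 is familiar from Fourier restriction to quadratic surfaces [12], and the passage there from a spherical to a Gaussian integral is used for Fisher–Bingham constants [13]. Hypercontractivity is applied to matchings in [14]. The construction in Theorem 3 uses random Fourier features [15].

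## II. Main Results

### A. Summary

For $d\ge4$ put

$$q_d=\max\Big\{2d+2,\ \frac{2(D-1)}{d-2}\Big\}.$$

Then $q_d<D$, and $q_d=2d+2$ when $d\ge6$.

Sections B–D concern fixed $d\ge4$, dimensions $q_d<v<D$, and designs that dominate a multiple of Lebesgue measure on some ball. Theorem 1 shows that the best squared approximation error on $\mathcal H$ has order $B^{-2v/(D-v)}$. It follows that $D$ is the least dimension of a dictionary with respect to which every ellipsoid has finite variation. Theorem 2 gives the corresponding rate $(\ln N/N)^{v/(D+v)}$ for least squares with an $l_1$ penalty of level $\sqrt{\ln N/N}$.

Section E lets $d$ grow, with the uniform design on the Boolean cube. There, units of dimension $d^\beta$ with $\beta<2$ and polynomially large outer weights leave an error bounded away from zero.

In Sections B–D, the positive constants $c,C$ may depend on $d,v,A,B_o,P_X$ and other fixed parameters, but not on $B$, $N$ or $\delta$.

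### B. An Approximation Bound

After an affine change of coordinates, the design assumption reads

$$P_X\ge c_0P_0\ \text{ for some }c_0>0,\qquad P_0\text{ uniform on }\{|x|\le2\}.\tag{3}$$

Let $\Theta\subset\mathbb R^D$ be the set of pairs $\theta=(S,b)$ with $S$ symmetric, $\|S-I\|_{\rm op}\le1/10$ and $|b|\le1/10$. Put

$$Q_\theta(x)=x^\top Sx+b\cdot x,\qquad E_\theta=\{x:Q_\theta(x)\le1\}.$$

We give $\Theta$ the uniform distribution.

**Theorem 1.** *Let $d\ge4$ and $q_d<v<D$, and put $\alpha=2v/(D-v)$.*

i. *Suppose that (3) holds and that $\mathcal U$ has dimension $v$. For each $B\ge1$, with probability at least $1/2$ over $\theta$,*

$$\Delta(1_{E_\theta},B)\ge cB^{-\alpha}.\tag{4}$$

*For almost every $\theta$, the function $1_{E_\theta}$ lies in the closure of no $\mathcal F_B$.*

ii. *For every $P_X$ there is a dictionary of uniform dimension $v$ such that*

$$\sup_{f\in\mathcal H}\Delta(f,B)\le4B^{-\alpha}\qquad\text{for all }B\ge1.\tag{5}$$

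Write $\|\varphi\|_{\mathcal U}=\sup_{u\in\mathcal U}|\langle u,\varphi\rangle|$. By the Cauchy–Schwarz inequality, every test function $\varphi$ gives

$$\|\varphi\|\,\Delta(f,B)^{1/2}\ge\langle f,\varphi\rangle-B\|\varphi\|_{\mathcal U}.\tag{6}$$

The first lemma controls the last term by standard chaining.

**Lemma 1.** *Let $\varphi$ be a random element of $L_2(P_X)$. Suppose that, for some $p\ge1$, we have $(\mathbb E|\langle w,\varphi\rangle|^p)^{1/p}\le\kappa\|w\|$ for all $w$. If (2) holds, then for each integer $J\ge0$,*

$$\mathbb E\|\varphi\|_{\mathcal U}\le2^{-J}\,\mathbb E\|\varphi\|+3\kappa\sum_{j=1}^J2^{-j}(A2^j)^{2v/p}.\tag{7}$$

*Proof.* Let $\mathcal U_0=\{0\}$, and let $\mathcal U_j$ be a minimal $2^{-j}$-cover of $\mathcal U$ for $j\ge1$. Link each point of $\mathcal U_j$ to a point of $\mathcal U_{j-1}$ at distance at most $3\cdot2^{-j}$. Every unit is then a sum of one link from each level $j\le J$ and a remainder of norm at most $2^{-J}$. Level $j$ has at most $(A2^j)^{2v}$ links $w$, and

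$$\mathbb E\max_w|\langle w,\varphi\rangle|\le\Big(\sum_w\mathbb E|\langle w,\varphi\rangle|^p\Big)^{1/p}.$$

Summing over the levels gives (7). ∎

Our test functions oscillate across the boundary of $E_\theta$. Fix a smooth $\zeta$ supported in $[-1,1]$ with $\zeta^{(D-1)}(0)=1$, and let $\psi=\zeta^{(D)}$. Then $\int_{-1}^0\psi=1$. The Fourier transform $\hat\psi$ decreases rapidly and is $O(|\tau|^D)$ at the origin.

Let $\sigma$ be the uniform distribution on the unit sphere. For a symmetric matrix $H$ and a vector $h$, put

$$\Psi(H,h)=\int\psi(\omega^\top H\omega+h\cdot\omega)\,d\sigma(\omega).$$

**Lemma 2.** *If $q>q_d$, then $\Psi\in L_q(\mathbb R^D)$.*

*Proof.* Define

$$F(H,h)=\int e^{i(\omega^\top H\omega+h\cdot\omega)}d\sigma(\omega),\qquad G(H,h)=\int_{\mathbb R^d}e^{-|x|^2+i(x^\top Hx+h\cdot x)}dx .$$

We first show that $F\in L_q(W)$, where $W$ is the $(D-1)$-dimensional space of pairs with $\operatorname{tr}H=0$.

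Order the eigenvalues $\lambda_j$ of $H$ so that the numbers $\ell_j=\ell_j(H)=(1+\lambda_j^2)^{1/2}$ increase with $j$. Evaluating the Gaussian integral in an eigenbasis gives

$$|G(H,h)|=\pi^{d/2}\prod_j\ell_j^{-1/2}e^{-h_j^2/(4\ell_j^2)},\qquad\int|G(H,h)|^q\,dh=C\prod_j\ell_j^{1-q/2}.\tag{8}$$

In polar coordinates with $y=|x|^2$,

$$G(H+tI,h)=c\int_0^\infty e^{ity}e^{-y}y^{d/2-1}F(yH,\sqrt y\,h)\,dy .$$

By (8), the left side is integrable in $t$. Fourier inversion at $y=1$ therefore yields

$$|F(H,h)|\le C\int|G(H+tI,h)|\,dt .$$

For $\nu>1$ we have, uniformly in $H$,

$$\int\ell_1(H+tI)^{-\nu}dt\le\sum_j\int\big(1+(\lambda_j+t)^2\big)^{-\nu/2}dt\le C .$$

Hölder's inequality now gives

$$|F(H,h)|^q\le C\int|G(H+tI,h)|^q\,\ell_1(H+tI)^{\nu(q-1)}dt .$$

Integrate this over $W$, so that $H+tI$ ranges over all symmetric matrices. Passing to eigenvalues introduces the Jacobian $\prod_{i<j}|\lambda_i-\lambda_j|\le C\prod_j\ell_j^{j-1}$. With (8), we obtain

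$$\int_W|F|^q\le C\int_{|\lambda_1|\le\dots\le|\lambda_d|}\ell_1^{\nu(q-1)}\prod_j\ell_j^{\,j-q/2}\,d\lambda .$$

Split the integral according to $2^{k_j}\le\ell_j<2^{k_j+1}$. It is at most

$$C\sum_{0\le k_1\le\dots\le k_d}2^{\,\nu(q-1)k_1+\sum_j(j+1-q/2)k_j}.$$

In the variables $k_1,k_2-k_1,\dots,k_d-k_{d-1}$, this is a product of geometric series. For $m\ge2$, the coefficient of $k_m-k_{m-1}$ in the exponent is $\sum_{j\ge m}(j+1-q/2)$, which is negative because $q>2d+2$. The coefficient of $k_1$ is $D-qd/2+\nu(q-1)$. This is negative for $\nu$ close to $1$, because $q>2(D-1)/(d-2)$. Hence $F\in L_q(W)$.

Finally, for $(H,h)\in W$ and $s\in\mathbb R$,

$$\Psi(H+sI,h)=\frac1{2\pi}\int e^{i\tau s}\,\hat\psi(\tau)F(\tau H,\tau h)\,d\tau .$$

Let $q'=q/(q-1)$. Apply the Hausdorff–Young inequality in $s$, and then Minkowski's integral inequality with exponent $q/q'\ge1$. This gives

$$\|\Psi\|_{L_q}\le C\|F\|_{L_q(W)}\Big(\int|\hat\psi(\tau)|^{q'}|\tau|^{-(D-1)q'/q}d\tau\Big)^{1/q'}<\infty.\qquad∎$$

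For small $\delta>0$ define

$$\psi_\theta(x)=\delta^{-1/2}\,\psi\big((Q_\theta(x)-1)/\delta\big).$$

The next lemma is the main estimate.

**Lemma 3.** *Let $P_X=P_0$ and $q>q_d$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$ and all $\theta\in\Theta$,*

$$\|\psi_\theta\|\le C,\qquad\langle1_{E_\theta},\psi_\theta\rangle\ge c\sqrt\delta,\tag{9}$$

*and, for all $w\in L_2(P_0)$,*

$$\mathbb E_\theta|\langle w,\psi_\theta\rangle|^{2q}\le C\delta^D\|w\|^{2q}.\tag{10}$$

*Proof.* Put $e_\theta=b^\top S^{-1}b/4$. For $t\in[1/2,3/2]$, the surface $\{Q_\theta=t\}$ lies in $\{|x|<2\}$. It is the image of the unit sphere under

$$L_{\theta,t}\,\omega=-\tfrac12S^{-1}b+(t+e_\theta)^{1/2}S^{-1/2}\omega .$$

In the coordinates $(t,\omega)$, the measure $P_0$ is $m_\theta(t)\,dt\,d\sigma(\omega)$, where

$$m_\theta(t)=c(\det S)^{-1/2}(t+e_\theta)^{d/2-1}.$$

This function is bounded, bounded away from zero and Lipschitz in $t$, uniformly in $\theta$. Thus (9) follows from

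$$\|\psi_\theta\|^2=\int\psi(s)^2m_\theta(1+\delta s)\,ds,\qquad\langle1_{E_\theta},\psi_\theta\rangle=\sqrt\delta\int_{-1}^0\psi(s)m_\theta(1+\delta s)\,ds .$$

On the unit sphere, every polynomial of degree at most two has a unique expression $\omega^\top H\omega+h\cdot\omega$, since a constant can be absorbed into $H$. Let $\Lambda_{\theta,t}(\theta')$ be the pair $(H,h)$ that represents $Q_{\theta'}(L_{\theta,t}\omega)-1$. This is an affine map of $\theta'\in\mathbb R^D$ into $\mathbb R^D$.

Its linear part is injective. Indeed, if $Q_{\theta'}\circ L_{\theta,t}$ vanishes on the sphere, it is a multiple of $|\omega|^2-1$. Then $Q_{\theta'}=a(Q_\theta-t)$ for some $a$, and evaluation at $x=0$ gives $a=0$. By compactness of $\Theta\times[1/2,3/2]$, the determinant of the linear part is bounded away from zero.

The symmetric kernel $\Gamma(\theta,\theta')=\langle\psi_\theta,\psi_{\theta'}\rangle$ can be written

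$$\Gamma(\theta,\theta')=\int_{-1}^1\psi(s)\,m_\theta(1+\delta s)\,\Psi\big(\delta^{-1}\Lambda_{\theta,1+\delta s}(\theta')\big)\,ds .$$

Minkowski's inequality, a change of variables and Lemma 2 give

$$\sup_\theta\|\Gamma(\theta,\cdot)\|_{L_q(\Theta)}\le C\delta^{D/q}.$$

So the operator with kernel $\Gamma$ has norm at most $C\delta^{D/q}$ from $L_1$ to $L_q$ and from $L_{q'}$ to $L_\infty$. By the Riesz–Thorin theorem, the same bound holds from $L_{(2q)'}$ to $L_{2q}$.

This operator is $\mathcal T\mathcal T^*$, where $\mathcal Tw(\theta)=\langle w,\psi_\theta\rangle$. Hence $\mathcal T$ has norm at most $C\delta^{D/(2q)}$ from $L_2(P_0)$ to $L_{2q}(\Theta)$, which is (10). ∎

*Proof of Theorem 1.* i. By (3), $\|w\|\ge\sqrt{c_0}\,\|w\|_{L_2(P_0)}$. So $\mathcal U$ has dimension $v$ under $P_0$, and lower bounds under $P_0$ carry over to $P_X$. We may therefore take $P_X=P_0$.

Fix $q\in(q_d,v)$. Apply Lemma 1 to $\psi_\theta$, with $p=2q$ and $\kappa=C\delta^{D/(2q)}$. Since $v>q$, the sum in (7) is at most a constant times its last term. Choosing $2^{-J}$ within a factor two of $\delta^{D/(2v)}$, we get

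$$\mathbb E\|\psi_\theta\|_{\mathcal U}\le C2^{-J}+C\delta^{D/(2q)}2^{J(v/q-1)}\le C\delta^{D/(2v)}.\tag{11}$$

By (6), (9) and Markov's inequality, with probability at least $1/2$,

$$\Delta(1_{E_\theta},B)^{1/2}\ge\sqrt\delta\,\big(c-CB\delta^{1/\alpha}\big).$$

Taking $\delta=c_1B^{-\alpha}$ with $c_1$ small proves (4).

If $\Delta(1_{E_\theta},B)=0$, then $B\|\psi_\theta\|_{\mathcal U}\ge c\sqrt\delta$ for every $\delta\le\delta_0$. By (11), this has probability at most $CB\delta^{1/\alpha}$. Let $\delta\to0$, and take the union over integer $B$.

ii. Every ellipsoid can be written $\{x:|x|^2+g(x)\le0\}$, where $g$ belongs to the $D$-dimensional space of quadratic polynomials with traceless quadratic part. Such a family has VC dimension at most $D$ [17]. By [16], under any probability measure the indicators of ellipsoids have an $L_2$ $\epsilon$-cover consisting of at most $C\epsilon^{-2D}$ of their own members.

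Let $\mathcal E_j$ be such a cover under $P_X$ with $\epsilon=2^{-j}$. Put

$$\rho_j=2^{-j(D-v)/v},\qquad\mathcal U=\bigcup_{j\ge0}\{\rho_j1_E:E\in\mathcal E_j\}.$$

Fix any probability measure and any $\epsilon\le1$. One ball about zero covers all levels with $\rho_j\le\epsilon$. Each other level needs at most $C\min(2^j,\rho_j/\epsilon)^{2D}$ balls. These bounds increase geometrically until $2^j$ reaches $\epsilon^{-v/D}$, and decrease geometrically afterwards. Their sum is at most $C\epsilon^{-2v}$, so $\mathcal U$ has uniform dimension $v$.

In a convex combination of signed indicators of ellipsoids, replace each ellipsoid by its nearest member of $\mathcal E_j$. The function moves by at most $2^{-j}$, and the result lies in $\mathcal F_{1/\rho_j}$. The largest $j$ with $1/\rho_j\le B$ gives (5). ∎

### C. Remark

A dictionary of dimension $v$ also has every larger dimension. Part i therefore applies to half-spaces, balls and monotone sigmoids, with any $v\in(q_d,D)$. For these, and for any other units of dimension $O(d)$, the exponent in (4) can be taken to be $O(1/d)$. We do not claim that this exponent is sharp for dimensions $v\le q_d$.

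The risk bound in [1] is stated with $l_1$ covering numbers. Suppose that the $L_1(P_X)$ covering numbers of $\mathcal U$ are $O(\epsilon^{-v})$, as they are for pseudo-dimension $v$. This is stronger than (2), and it gives a stronger conclusion. In Lemma 1, use $L_1$ covers of radius $4^{-j}$ with centers bounded by one. The links still have $L_2$ norm $O(2^{-j})$, while the remainder contributes at most $4^{-J}\|\psi_\theta\|_\infty\le C4^{-J}\delta^{-1/2}$. Taking $4^{-J}$ of order $\delta^{(D+q)/(v+q)}$ improves (4) to

$$\Delta(1_{E_\theta},B)\ge cB^{-(v+q)/(D-v)}\qquad\text{for each }q\in(q_d,v).$$

The construction in part ii, with $\rho_j=4^{-j(D-v)/v}$, meets the $L_1$ condition and has error $O(B^{-v/(D-v)})$. Under the $L_1$ condition, then, the best exponent is determined only to within a factor $1+q_d/v$.

### D. Estimation with a Single Layer

Let $\lambda_N=K\sqrt{\ln N/N}$, with $K>0$ fixed and $N\ge2$. Let $\hat f$ be a measurable choice of a net $g=\sum c_ju_j$ that minimizes, to within $1/N$,

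$$\frac1N\sum_{i=1}^N(Y_i-g(X_i))^2+\lambda_N\sum_j|c_j|.\tag{12}$$

Write $\hat B$ for the absolute sum of its outer weights. Risk bounds for criteria of this kind are developed in [20].

**Theorem 2.** *Let $d\ge4$ and $q_d<v<D$, and suppose that (3) holds.*

i. *If $\mathcal U$ has dimension $v$ and $B_N\ge1$, every estimator with values in $\mathcal F_{B_N}$ has risk at least $cB_N^{-2v/(D-v)}$ at the indicator of some ellipsoid.*

ii. *If $\mathcal U$ has dimension $v$, then even with noiseless responses $Y_i=1_{E_\theta}(X_i)$,*

$$\limsup_{N\to\infty}\Big(\frac N{\ln N}\Big)^{v/(D+v)}\sup_{\theta\in\Theta}\mathbb E\|\hat f-1_{E_\theta}\|^2>0.\tag{13}$$

iii. *For the dictionary of Theorem 1.ii and sufficiently large $K$,*

$$\sup_{f^*\in\mathcal H}\mathbb E\|\hat f-f^*\|^2\le C\Big(\frac{\ln N}N\Big)^{v/(D+v)}.\tag{14}$$

*Proof.* Part i follows from (4). For the other parts we may take $N$ large. Put

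$$B_*=\lambda_N^{-1/(1+\alpha)},\qquad r_N=\lambda_NB_*=B_*^{-\alpha}=\lambda_N^{2v/(D+v)}.$$

ii. Consider the averaged index of resolvability

$$R_N=\mathbb E_\theta\inf_{B\ge0}\{\Delta(1_{E_\theta},B)+\lambda_NB\}.$$

The infimum is at least $\min\{\Delta(1_{E_\theta},B_*),\lambda_NB_*\}$. So $R_N\ge cr_N$ by (4).

Let $e_N$ be the risk of $\hat f$ averaged over $\theta$. Compare (12) at $\hat f$ with its value at a fixed net, take expectations, optimize over that net, and average over $\theta$. This gives $\lambda_N\mathbb E\hat B\le R_N+1/N$. Using $\hat f$ as a candidate in the definition of $R_{2N}$, we find

$$R_{2N}\le e_N+\lambda_{2N}\mathbb E\hat B\le e_N+\frac{\lambda_{2N}}{\lambda_N}\Big(R_N+\frac1N\Big).$$

If $e_N=o(r_N)$, it follows that

$$\frac{R_{2N}}{r_{2N}}\le\Big(\frac{\lambda_{2N}}{\lambda_N}\Big)^{1/(1+\alpha)}\frac{R_N}{r_N}+o(1).$$

The first factor on the right tends to a limit less than one. Then $R_N/r_N\to0$ along the powers of two, a contradiction.

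iii. The proof of (5) supplies $g\in\mathcal F_{B_*}$ with $|g|\le1$ and $\|g-f^*\|^2\le Cr_N$. Let $\|\cdot\|_N$ be the empirical $L_2$ norm, and put

$$Z=\sup_{u\in\mathcal U}\Big|\frac1N\sum_i(Y_i-f^*(X_i))u(X_i)\Big|.$$

Given the inputs, $\mathcal U$ has an empirical $1/N$-cover of size at most $(AN)^{2v}$. For large $K$, Hoeffding's inequality and a union bound give $Z\le\lambda_N/4$ with probability at least $1-N^{-2}$. Since $r_N\ge\lambda_N$, Hoeffding's inequality also gives $\|g-f^*\|_N^2\le Cr_N$ with that probability.

On these events, comparing $\hat f$ with $g$ in (12) yields

$$\|\hat f-f^*\|_N^2+\tfrac12\lambda_N\hat B\le\|g-f^*\|_N^2+\tfrac32\lambda_NB_*+\tfrac1N\le Cr_N .$$

In particular, $\hat B\le CB_*$.

We now use the following consequence of [18, Theorem 1], applied to squared loss with response $f^*(X)$. Suppose that a class is bounded by $B\ge1$ and has worst-case Rademacher complexity $\mathfrak R_N$. Then, with probability at least $1-N^{-2}$, all its members $f$ satisfy

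$$\|f-f^*\|^2\le2\|f-f^*\|_N^2+C\big(\mathfrak R_N^2\ln^3N+B^2N^{-1}\ln N\big).$$

For $\mathcal F_{CB_*}$, Dudley's entropy bound applied to $\mathcal U$ gives $\mathfrak R_N\le CB_*/\sqrt N$. The last term is then $O(r_N^2\ln^2N)=o(r_N)$. Thus $\|\hat f-f^*\|^2\le Cr_N$ outside an event of probability at most $3N^{-2}$.

Comparison with the zero net always gives $\lambda_N\hat B\le B_o^2+1$, and hence $\|\hat f-f^*\|^2\le CN$. The exceptional event therefore contributes $O(1/N)$ to the risk. ∎

For $d\ge11$ we have $q_d<D/3$. In those dimensions, some dictionary of dimension $v$ lets the estimator (12) attain the rate $(\ln N/N)^{1/4}$ of [1] on $\mathcal H$ if and only if

$$v\ge d(d+3)/6 .$$

Part i covers other criteria. For example, a penalty containing the term $B^4/N$, as in [1, Section II.D], selects $B=O(N^{1/4})$. With any units of dimension $O(d)$, its risk exponent on $\mathcal H$ is then $O(1/d)$.

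### E. Growing Dimension

Now let $P_X$ be uniform on $\{-1,1\}^d$ and let $n=\binom d2$. In this section $\theta=(\theta_{ij})_{i<j}$ is a standard Gaussian vector in $\mathbb R^n$, and

$$Q_\theta(x)=n^{-1/2}\sum_{i<j}\theta_{ij}x_ix_j,\qquad f_\theta=1_{\{Q_\theta\le0\}}.$$

On the cube, $f_\theta$ is the indicator of the ellipsoid $\{Q_\theta(x)+s|x|^2\le sd\}$ for large $s$. It is also exactly a two hidden layer step net with one outer unit and $d(d-1)$ inner units, because

$$x_ix_j=2\cdot1_{\{x_i+x_j>1\}}+2\cdot1_{\{-x_i-x_j>1\}}-1 .$$

The bound of [1] thus gives risk $O(d^3\ln N/N)$ for these targets.

Let $Z$ be standard normal and let $\mathrm{He}_m$ be the monic Hermite polynomials. Put

$$a_m=\mathbb E[1_{\{Z\le0\}}\mathrm{He}_m(Z)]/\sqrt{m!}.$$

Then $a_m=0$ for even $m\ge2$. For odd $m$,

$$a_m^2=\frac1{2\pi m}\binom{m-1}{(m-1)/2}2^{-(m-1)},$$

which is of order $m^{-3/2}$.

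**Theorem 3.**

i. *If $\mathcal U$ has dimension $v\ge1$ with constant $A$, then for all $B$ and all integers $1\le m\le d/2$,*

$$\big(\mathbb E\,\Delta(f_\theta,B)\big)^{1/2}\ge|a_m|\Big(1-\frac{2m^2}d\Big)-8\sqrt A\,B\Big(\frac{4m\sqrt v}d\Big)^m.\tag{15}$$

ii. *Fix $A\ge2$, $0<\beta<2$ and $\gamma>0$, and suppose that $k=2\gamma/(2-\beta)$ is not an integer. Then*

$$\lim_{d\to\infty}\ \inf_{\mathcal U}\ \mathbb E\,\Delta(f_\theta,d^\gamma)=\sum_{m>k}a_m^2,\tag{16}$$

*where the infimum is over dictionaries of dimension $v=d^\beta$ with constant $A$.*

*Proof.* i. Let $\mu$ range over the matchings of $\{1,\dots,d\}$ with $m$ edges. Their number is $L_m=\binom d{2m}(2m-1)!!$. Define

$$\varphi_m(x)=L_m^{-1/2}\sum_\mu\prod_{\{i,j\}\in\mu}\theta_{ij}x_ix_j .$$

Distinct products of the $\theta_{ij}$ are orthonormal, so $\mathbb E\|\varphi_m\|^2=1$.

For fixed $x$, the variables $\theta_{ij}x_ix_j$ are independent standard normals, with normalized sum $Z=Q_\theta(x)$. The conditional expectation of a product of $m$ distinct ones, given $Z$, is $n^{-m/2}\mathrm{He}_m(Z)$. Hence

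$$\mathbb E\langle f_\theta,\varphi_m\rangle=a_m\eta_m,\qquad\eta_m^2=\frac{m!\,L_m}{n^m}=\frac{d(d-1)\cdots(d-2m+1)}{(d(d-1))^m}.$$

Here $1\ge\eta_m\ge(1-2m/d)^m\ge1-2m^2/d$.

Let $w$ have Fourier–Walsh coefficients $\hat w(S)$, and let $S_\mu$ be the vertex set of $\mu$. Then

$$\langle w,\varphi_m\rangle=L_m^{-1/2}\sum_\mu\hat w(S_\mu)\prod_{\{i,j\}\in\mu}\theta_{ij}.$$

Each set of $2m$ vertices carries $(2m-1)!!$ matchings, so

$$\mathbb E\langle w,\varphi_m\rangle^2\le\binom d{2m}^{-1}\|w\|^2\le(2m/d)^{2m}\|w\|^2 .$$

For $p\ge2$, the $L_p$ norm of a Gaussian polynomial of degree $m$ is at most $(p-1)^{m/2}$ times its $L_2$ norm [19, Chapter 5]. So Lemma 1 applies with $p=4v$ and $\kappa=(4m\sqrt v/d)^m$. Letting $J\to\infty$ gives

$$\mathbb E\|\varphi_m\|_{\mathcal U}\le8\sqrt A\,(4m\sqrt v/d)^m.\tag{17}$$

Take expectations in (6) with $\varphi=\pm\varphi_m$, and apply the Cauchy–Schwarz inequality on the left. This proves (15).

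ii. For the lower bound, fix $m_1>k+2$ and put

$$\varphi=\sum_{k<m\le m_1}a_m\varphi_m,\qquad s=\sum_{k<m\le m_1}a_m^2 .$$

The $\varphi_m$ are orthogonal, so $\mathbb E\|\varphi\|^2=s$. Also $\mathbb E\langle f_\theta,\varphi\rangle\to s$. Since $\gamma<m(1-\beta/2)$ for $m>k$, (17) shows that $d^\gamma\,\mathbb E\|\varphi\|_{\mathcal U}\to0$ uniformly in $\mathcal U$. By (6), the lower limit in (16) is at least $s$. Now let $m_1\to\infty$.

For the upper bound, constants will not depend on $d$. Draw $M=\lfloor2^v\rfloor$ independent standard Gaussian vectors $G_l\in\mathbb R^n$, independently of $\theta$, and take

$$\mathcal U=\{\cos Q_{G_l},\ \sin Q_{G_l}:1\le l\le M\}.$$

This set has at most $4^v$ members, so it satisfies (2).

For $t\in\mathbb R^n$ with $|t|^2\le v/4$, let $w_t(G)=\exp(t\cdot G-|t|^2/2)$. Then

$$\mathbb Ew_t(G)=1,\qquad\mathbb Ew_t(G)^2\le e^{v/4},\qquad\mathbb E\big[w_t(G)e^{iQ_G(x)}\big]=e^{-1/2}e^{iQ_t(x)}.$$

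Define

$$g_t=\frac{e^{1/2}}M\sum_lw_t(G_l)e^{iQ_{G_l}}$$

when $M^{-1}\sum_lw_t(G_l)\le2$, and put $g_t=0$ otherwise. The variance of the average, together with Chebyshev's inequality for the exceptional event, gives

$$\mathbb E\|g_t-e^{iQ_t}\|^2\le Ce^{v/4}/M\le Ce^{-cv}.\tag{18}$$

For every complex $z$, the real part of $zg_t$ lies in $\mathcal F_{C|z|}$.

Let $\ell=\lfloor k\rfloor$, and put

$$P(z)=\sum_{m\le\ell}\frac{a_m\mathrm{He}_m(z)}{\sqrt{m!}},\qquad\tau=\frac{\sqrt{v/n}}{4(\ell+1)}.$$

Then $\tau\to0$. We can write

$$P_\tau(z):=P\Big(\frac{e^{i\tau z}-1}{i\tau}\Big)=\sum_{j=0}^\ell c_je^{ij\tau z},\qquad\sum_j|c_j|\le C\tau^{-\ell}.$$

When $|\theta|^2\le4n$, we have $|j\tau\theta|^2\le v/4$ for all $j\le\ell$. On this event set

$$g=\operatorname{Re}\sum_{j=0}^\ell c_j\,g_{j\tau\theta}.$$

Its outer weights have absolute sum $O(d^{\ell(1-\beta/2)})$, which is at most $d^\gamma$ for large $d$ because $\ell<k$. By (18), its mean squared distance from $\operatorname{Re}P_\tau(Q_\theta)$ is $O(\tau^{-2\ell}e^{-cv})$, which tends to zero.

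For each $x$, the variable $Q_\theta(x)$ is standard normal. Dominated convergence therefore gives $\mathbb E\|P_\tau(Q_\theta)-P(Q_\theta)\|^2\to0$, and

$$\mathbb E\|f_\theta-P(Q_\theta)\|^2=\sum_{m>k}a_m^2 .$$

The event $|\theta|^2>4n$ has vanishing probability, and $\Delta(f_\theta,d^\gamma)\le1$ always. So the mean error, averaged over the random dictionary, is at most $\sum_{m>k}a_m^2+o(1)$. Some realization of the dictionary does at least as well. ∎

## III. Conclusions

With polynomially bounded outer weights, the second-layer units of Cheang and Barron cannot be replaced by any much simpler family. For designs satisfying (3), a risk exponent independent of $d$ requires units of dimension of order $d^2$, whatever their form and however many are used. The trade-off between dimension, outer weights and approximation error is exact for $q_d<v<D$. On the Boolean cube, units of dimension $d^\beta$ with $\beta<2$ leave an error bounded away from zero. We have not determined the exact exponent for $v\le q_d$, for $d\le3$, or under the $L_1$ covering condition.

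## References

[1] G. H. L. Cheang and A. R. Barron, "Estimation with two hidden layer neural nets," *Proc. Int. Joint Conf. on Neural Networks*, 1999.

[2] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," *Proc. COLT*, 2016.

[3] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," *Proc. ICML*, 2017.

[4] A. Daniely, "Depth separation for neural networks," *Proc. COLT*, 2017.

[5] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro, "Depth separation in norm-bounded infinite-width neural networks," arXiv:2402.08808.

[6] C. Bortolotto, F. Ganacim and R. I. Oliveira, "Depth separation for neural networks under Gaussian measure," arXiv:2610.28800.

[7] Z. Zhu and J. Ren, "Depth separation and sharp approximation bounds under product distributions," arXiv:2612.41251.

[8] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Info. Thy.*, vol. 39, pp. 930–945, 1993.

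[9] E. Malach and S. Shalev-Shwartz, "When hardness of approximation meets hardness of learning," arXiv:2008.08059.

[10] V. Kůrková and M. Sanguineti, "Model complexities of shallow networks representing highly varying functions," *Neurocomputing*, vol. 171, pp. 598–604, 2016.

[11] P. A. Tomas, "A restriction theorem for the Fourier transform," *Bull. Amer. Math. Soc.*, vol. 81, pp. 477–478, 1975.

[12] D. M. Oberlin, "A restriction theorem for a $k$-surface in $\mathbb R^n$," *Canad. Math. Bull.*, vol. 48, pp. 260–266, 2005.

[13] A. Kume and A. T. A. Wood, "Saddlepoint approximations for the Bingham and Fisher–Bingham normalising constants," *Biometrika*, vol. 92, pp. 465–476, 2005.

[14] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," *Proc. STOC*, 2007.

[15] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Proc. NIPS*, 2007.

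[16] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[17] R. S. Wenocur and R. M. Dudley, "Some special Vapnik–Chervonenkis classes," *Discrete Math.*, vol. 33, pp. 313–318, 1981.

[18] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," *Proc. NIPS*, 2010.

[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] C. Huang, G. H. L. Cheang and A. R. Barron, "Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries," Preprint, 2008.
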